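\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bstau}{\boldsymbol{\tau}}
\newcommand{\htaur}{\boldsymbol{\hat\tau_r}}
\newcommand{\htauo}{\boldsymbol{\hat\tau_o}}
\newcommand{\bsdelt}{\boldsymbol{\delta}}
\newcommand{\bskap}{\boldsymbol{\kappa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}

\title{Dominating the Difference in Means Using Randomization Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\section{Introduction}

An experiment is trusted because its guarantees come from the assignment of treatment. The difference in means is unbiased whatever the outcomes may be: skewed, discrete, clustered or dominated by one unit. Within small subgroups, however, it is noisy, and it is tempting to pull it toward an estimate from a large observational study.

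\citet{rosenman} show how to do so without increasing risk, however biased the observational study is. They pose the problem with fixed potential outcomes and random assignment. Their risk calculations then treat the experimental estimates as normal with known variances. We ask whether that second step is needed. \emph{Does randomization itself produce a Stein effect?} There is reason for doubt, since \citet{joshi79} proved that random sampling from finite populations produces none.

We answer the question for stratified experiments that treat half of each stratum, and the answer has three parts. First, if treatment effects are constant within strata, then three strata of at least six units suffice. We construct an estimator whose exact randomization risk never exceeds that of the difference in means. The outcomes may be any real numbers, and the stratum variances may be unknown and arbitrarily unequal. The guaranteed gain matches the standard normal-theory guarantee up to a universal constant. Second, both numbers are sharp. If at most two strata have six or more units, no estimator improves on more than a null set of potential outcomes, however many pairs and blocks of four are added. Third, the effect disappears for every number and size of strata once unit-level effects may deviate from their stratum average by any fixed $\eta>0$.

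Section \ref{sec:lit} describes earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:est} constructs the estimator and proves that its requirements cannot be lowered. Section \ref{sec:sens} treats heterogeneous effects, and Section \ref{sec:conc} lists what remains open. Two lemmas are proved in the Appendix.

\section{Related Literature}\label{sec:lit}

\citet{stein} showed that a normal vector is an inadmissible estimator of its mean in three or more dimensions. \citet{green91} used this to combine an unbiased vector $\htaur$ with a biased vector $\htauo$. For unequal variances $\sigma_{rk}^2$, \citet{green05} proposed the estimator $\bsdelt_2$ with components
\begin{equation}\label{eq:gs}
\hat\tau_{rk}-\frac{a\,x_k/\sigma_{rk}^2}{\sum_j x_j^2/\sigma_{rj}^4},\qquad x_k=\hat\tau_{rk}-\hat\tau_{ok},
\end{equation}
which has the form introduced by \citet{berger}. Other shrinkage directions are studied by \citet{tan}, and \citet{rosenman} derive theirs from an unbiased risk estimate. The risk comparisons in this literature are Gaussian, including those in recent work on experimental design \citep{hunter}.

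Normality and known variances have each been relaxed. \citet{bergerbock} allow unknown, unequal variances, given normal data and independent chi-squared variance estimates. \citet{shinozaki} treats independent non-normal coordinates, using knowledge of their second and fourth moments. \citet{cellier} obtain domination simultaneously over elliptical laws by using a residual vector. None of these settings covers a randomization distribution. That distribution is discrete, its shape and scale are unknown in every stratum, and its variance estimate is a deterministic function of the estimation error.

Exact results for finite populations have mostly pointed the other way. \citet{joshi65} proved that the sample mean is admissible, and \citet{joshi79} that the sample means of independently sampled populations are jointly admissible. Our impossibility proofs are in that tradition, in that they determine a competing estimator on successively larger sets of data. For experiments, \citet{sudijono} study minimaxity and admissibility, and \citet{hull} studies minimaxity, for a single average effect with bounded outcomes. We know of no earlier result that determines when stratum effects admit a Stein effect under the exact randomization distribution.

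Finally, \citet{brown} connected inadmissibility with transience, and \citet{lyons} characterized transience by flows of finite energy. Our way of joining three strata is modeled on such a flow, although we use neither theorem.

\section{Notation, Assumptions, and Set-Up}\label{sec:setup}

\subsection{Setup}

The experiment has strata $k=1,\dots,K$ of sizes $n_k=2m_k$. Unit $i$ has fixed real potential outcomes $Y_i(1)$ and $Y_i(0)$, and we call the full list a \emph{table}. The data are the assignment and the outcome of each unit in its assigned arm. We write $\tau_k$ for the average effect in stratum $k$, $\hat\tau_{rk}$ for the difference between the treated and control means, and $\sigma_{rk}^2$ for its variance over assignments. Let
\[ \J=\{k:n_k\ge 6\}. \]

The observational estimate $\htauo$ is any square-integrable random vector independent of the assignment. Its components have biases $\xi_k=E\hat\tau_{ok}-\tau_k$ and variances $\sigma_{ok}^2$. Its law is held fixed as the table varies, so the biases are unrestricted.

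\subsection{Assumptions and Loss Function}

\begin{assumption}[Balanced Randomization]\label{ass:rand}
A simple random sample of $m_k$ units is treated in stratum $k$, independently across strata.
\end{assumption}

\begin{assumption}[Additivity]\label{ass:add}
$Y_i(1)-Y_i(0)=\tau_k$ for every unit $i$ in stratum $k$.
\end{assumption}

Assumption \ref{ass:rand} holds throughout. Assumption \ref{ass:add} is the condition under which Neyman's variance estimate is unbiased, and we relax it in Section \ref{sec:sens}.

An estimator $\bsdelt$ is a Borel function of the data and $\htauo$. Given weights $d_k>0$, its risk at a table is
\[ R(\bsdelt)=E\sum_k d_k(\delta_k-\tau_k)^2 . \]
We call $\bsdelt$ \emph{safe} over a class of tables if $R(\bsdelt)\le R(\htaur)$ at every table in the class.

\subsection{Estimator Distributions}\label{sec:dist}

Multiplying the outcomes in stratum $k$ and $\hat\tau_{ok}$ by $\sqrt{d_k}$, we may take $d_k=1$. We condition on $\htauo$ and subtract $\hat\tau_{ok}$ from the treated outcomes in stratum $k$.

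Consider one additive stratum with $n=2m\ge6$, and drop the index $k$. Put $y_i=Y_i(0)$ and $\theta=\tau-\hat\tau_o$. The observed difference in means is now
\[ x=\theta+e,\qquad e=\langle w,y\rangle/m, \]
where $w\in\{\pm1\}^n$ is the assignment. Let $r_i$ be the deviation of unit $i$ from the mean of its arm. The vector $r$ is the projection of $y$ onto the \emph{residual space}, the orthogonal complement of $\one$ and $w$. The variance of $e$ and Neyman's estimate of it are
\[ \sigma^2=\frac{2\sum_i(y_i-\bar y)^2}{m(n-1)},\qquad s^2=\frac{\sum_i r_i^2}{m(m-1)} . \]
The analysis of variance gives
\begin{equation}\label{eq:anova}
e^2+(n-2)s^2=(n-1)\sigma^2,\qquad\text{so that}\qquad s^2\le\tfrac54\sigma^2 .
\end{equation}
\emph{Reversing} the assignment, $w\mapsto-w$, changes the sign of $e$ and preserves $r$.

Below, $c$ and $C$ are positive universal constants that may change from line to line. In particular, they do not depend on $n$ or on the table.

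\begin{lemma}\label{lem:mom}
Let $n\ge6$ and $\sigma>0$. Then $Ee^8\le C\sigma^8$. Moreover, there is a universal $c_0>0$ for which the event $G=\{s\ge c_0\sigma,\ |e|\le7\sigma\}$ satisfies $E(e^2 1_G)\ge\sigma^2/2$, and hence $P(G)\ge1/98$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mom}.
\end{proof}

\section{Proposed Estimator}\label{sec:est}

\subsection{Preliminaries}

It helps to see why the obvious candidate fails. Take (\ref{eq:gs}) with any $a>0$, with $s_k^2$ in place of $\sigma_{rk}^2$, and with $\htauo=0$, and write it as $\htaur-g$. In strata $k\ge2$, fix tables for which $x_k$ and $s_k$ never vanish. In stratum 1, fix an assignment $w_0$ and a nonzero vector $r_0$ in its residual space, and set
\[ y=Bw_0/2+r_0,\qquad \tau_1=-B-1 . \]
The outcomes form two clusters a distance $B$ apart. Under $w_0$ the arms coincide with the clusters. Then $e_1=B$, while $x_1=-1$ and $s_1$ do not depend on $B$, so $g_1$ is negative and does not depend on $B$ either. Under $-w_0$, $|x_1|$ has order $B$ and $s_1$ is fixed. Under all other assignments $s_1$ has order $B$ and $x_1=O(B)$. In both cases $g_1=O(1/B)$. The remaining components of $g$ are bounded. The excess risk $E\sum_k(g_k^2-2e_kg_k)$ therefore tends to infinity with $B$, however small $a$ is.

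Nothing in the data reveals that $w_0$ has occurred. But if one treated and one control unit trade places, those two units become conspicuous, and deleting them recovers nearly the same misleading estimate. We use these neighboring assignments to repay the loss incurred at $w_0$.

For a treated unit $i$ and a control unit $j$, let $x_{ij}$ be the difference in means after both are deleted, and set
\[ u_{ij}=x-x_{ij}=\frac{r_i-r_j}{m-1},\qquad v_{ij}=\bigl(s^2-u_{ij}^2/2\bigr)^{1/2}. \]
Call the pair \emph{influential} if $v_{ij}<s/2$, and \emph{ordinary} otherwise. Define
\[ \omega_{ij}=\begin{cases}1&\text{if the pair is ordinary,}\\-4&\text{if it is influential.}\end{cases} \]

\begin{lemma}\label{lem:pair}
Let $m\ge3$. Then $v_{ij}$ is real, and it is unchanged when $i$ and $j$ trade arms. At most one of the $m^2$ pairs is influential.
\end{lemma}
\begin{proof}
Let $\one_i$ be the $i$th coordinate vector, and let $a_{ij}$ be the projection of $\one_i-\one_j$ onto the residual space. Then $\|a_{ij}\|^2=2(m-1)/m$ and $\langle r,a_{ij}\rangle=r_i-r_j$. So $m(m-1)(s^2-u_{ij}^2/2)$ is the squared distance from $r$ to the line through $a_{ij}$. Equivalently, it is the squared distance from $y$ to the span of $\one$, $w$ and $\one_i-\one_j$. The trade does not change this span.

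A pair is influential exactly when $r\ne0$ makes an angle of less than $30^\circ$ with its line. The cosine between the vectors of two distinct pairs is $(m-2)/(2m-2)$ if the pairs share a unit, and $-1/(m-1)$ otherwise. Both are at most $1/2$ in absolute value, so the lines are at least $60^\circ$ apart.
\end{proof}

We measure distance from the observational estimate on the scale that appears in (\ref{eq:gs}):
\[ \ell^2=\frac{\theta^2+\sigma^2}{\sigma^4},\qquad \hat\ell^2=\frac{x^2+s^2}{s^4}, \]
with $\hat\ell=\infty$ if $s=0$. For $L>0$, define a window of width $L$ and its estimate by
\[ p_L=\frac1L\Bigl(1+\frac{\ell^2}{L^2}\Bigr)^{-3/2},\qquad h_L=\frac1L\Bigl(1+\frac{\hat\ell^2}{L^2}\Bigr)^{-3/2}. \]
Let $\gamma(z)=z/\sqrt{1+z^2}$. For $0<L\le M$, our basic statistic is
\begin{equation}\label{eq:q}
q_{L,M}=\frac1{m^2}\sum_{(i,j):\,Mv_{ij}\ge1}\omega_{ij}\left\{\gamma\Bigl(\frac{x}{Ls^2}\Bigr)-\gamma\Bigl(\frac{x_{ij}}{Mv_{ij}^2}\Bigr)\right\}.
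\end{equation}
Part (iii) of the next lemma takes the place of Stein's identity. It says that moving the estimate by a small multiple of $-q_{L,M}$ yields a gain in a narrow window, at a cost that is spread thinly over a wide one.

\begin{lemma}\label{lem:key}
For every additive stratum with $n\ge6$ and $\sigma>0$, and all $0<L\le M$:
\begin{enumerate}
\item[(i)] $c\,p_L\le Eh_L\le Cp_L$ and $E\hat\ell^{-2}\le C\ell^{-2}$;
\item[(ii)] $|q_{L,M}|\le C\min(1,M/\hat\ell)^2$ under every assignment;
\item[(iii)] $E(e\,q_{L,M})\ge c\,p_L-Cp_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

\subsection{$\bskap$, Shrinkage Across Three Strata}

Take three strata in $\J$ and label them by the residues modulo 3. Fix $\Lambda\ge2$ and put $L_t=\Lambda^t$ for $t\in\mathbb Z$. Let $q^{(t)}$, $h^{(t)}$ and $p^{(t)}$ denote $q_{L_t,L_{t+3}}$, $h_{L_t}$ and $p_{L_t}$, computed in stratum $t \bmod 3$. We estimate the three effects by
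\begin{equation}\label{eq:triple}
\hat\tau_{rk}-a\,g_k,\qquad g_k=\sum_{t\equiv k\ (\mathrm{mod}\ 3)}L_t\,q^{(t)}h^{(t+1)}h^{(t+2)} .
\end{equation}
The universal constants $\Lambda$ and $a$ are chosen in the proof below. The strata take turns widening their windows, and the cost of each turn is paid by the gain of the next.

For the whole experiment, choose $\lfloor|\J|/3\rfloor$ disjoint ordered triples from $\J$, apply (\ref{eq:triple}) to each, and leave the other components of $\htaur$ alone. Let $\bskap$ be the average of the resulting estimators over all such choices, converted back to the original units.

\begin{theorem}[Exact Risk Reduction]\label{thm:main}
Suppose $|\J|\ge3$. There is a universal $c>0$ such that, at every additive table,
\begin{equation}\label{eq:gain}
R(\htaur)-R(\bskap)\ \ge\ c\,|\J|^2\left(\sum_{k\in\J}\frac{\sigma_{rk}^2+\sigma_{ok}^2+\xi_k^2}{d_k\sigma_{rk}^4}\right)^{-1},
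\end{equation}
where the right side is read as zero if some $\sigma_{rk}$ with $k\in\J$ vanishes. Thus $\bskap$ is safe over additive tables. Its risk is strictly smaller than that of $\htaur$ whenever $Y_i(0)$ is nonconstant in at least three strata of $\J$.
\end{theorem}

\begin{proof}
Use the reductions of Section \ref{sec:dist} and consider one triple. If $s_k=0$ in one of its strata, every term of (\ref{eq:triple}) vanishes. In particular $g=0$ if some $\sigma_k=0$, so suppose that all three are positive. Put $\ell_*=\max_k\ell_k$ and $\hat\ell_*=\max_k\hat\ell_k$. Constants with subscript $\Lambda$ depend only on $\Lambda$.

We have $h_L\le L^{-1}\min(1,L/\hat\ell)^2$. Each term of $g_k$ has one factor from each stratum, so Lemma \ref{lem:key}(ii) gives
\[ \sum_t L_t\,|q^{(t)}|\,h^{(t+1)}h^{(t+2)}\le C_\Lambda\sum_t L_t^{-1}\min(1,L_t/\hat\ell_*)^2\le C_\Lambda/\hat\ell_* . \]
The series therefore converge absolutely. By Lemma \ref{lem:key}(i),
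\begin{equation}\label{eq:quad}
E\sum_k g_k^2\le C_\Lambda\min_k E\hat\ell_k^{-2}\le C'_\Lambda\,\ell_*^{-2}.
\end{equation}

Let $P_t=p^{(t)}p^{(t+1)}p^{(t+2)}$. The sum $\sum_tL_tP_t$ is finite, because $p_L\le\min(L^{-1},L^2\ell^{-3})$. The strata are independent, and the indices $t$ and $t+3$ refer to the same stratum. Parts (i) and (iii) of Lemma \ref{lem:key} thus give universal $c_1,C_1>0$, not depending on $\Lambda$, with
\[ E\sum_k e_kg_k\ \ge\ \sum_tL_t\,(c_1P_t-C_1P_{t+1})=\Bigl(c_1-\frac{C_1}{\Lambda}\Bigr)\sum_tL_tP_t . \]
Fix $\Lambda=\max(2,2C_1/c_1)$. Keeping only the term with $\ell_*\le L_t<\Lambda\ell_*$, we obtain
\begin{equation}\label{eq:cross}
E\sum_ke_kg_k\ge c_\Lambda\,\ell_*^{-2}.
\end{equation}
Take $a=c_\Lambda/C'_\Lambda$. By (\ref{eq:quad}) and (\ref{eq:cross}), the reduction in risk on this triple, given $\htauo$, is
\[ 2aE\sum_ke_kg_k-a^2E\sum_kg_k^2\ \ge\ \frac{c_\Lambda^2}{C'_\Lambda}\,\ell_*^{-2}\ \ge\ \frac{c}{\ell_0^2+\ell_1^2+\ell_2^2}. \]

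Reductions on disjoint triples add, and by convexity the risk of $\bskap$ is at most the average risk over the choices of triples. This proves safety and strictness. Each triple is uniformly distributed in $\J$. Jensen's inequality, applied to the triple and to $\htauo$, bounds the total reduction below by
\[ \Bigl\lfloor\frac{|\J|}3\Bigr\rfloor\,\frac{c}{3|\J|^{-1}\sum_{k\in\J}E\ell_k^2}. \]
In the original units, $E\ell_k^2$ is the $k$th summand in (\ref{eq:gain}).
\end{proof}

For comparison, suppose that $\htaur$ is exactly normal with known variances, and apply (\ref{eq:gs}) with $a=K-2$ after rescaling by $\sqrt{d_k}$. Stein's identity and Jensen's inequality then give the bound (\ref{eq:gain}), summed over all strata, with $(K-2)^2$ in place of $c|\J|^2$. When every stratum has six or more units, giving up both normality and knowledge of the variances costs only a constant factor in this guarantee.

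Because Theorem \ref{thm:main} holds table by table, it can also be averaged. Thus $\bskap$ remains safe in every additive superpopulation model with finite variances, with no requirement that the outcomes be independent, identically distributed or symmetric.

\subsection{Necessity of Three Strata of Six Units}\label{sec:nec}

In proving that a safe estimator equals $\htaur$, we may assume that it does not involve $\htauo$. Indeed, its risk is the risk of its average over $\htauo$ plus a nonnegative variance term. That average is therefore safe, and wherever it has the same risk as $\htaur$ the variance term vanishes. Equalities between estimators are accordingly understood to hold almost surely in $\htauo$.

We use one published result. If $X\sim\mathcal N(\mu,I_p)$ with $p\le2$, then $X$ is admissible for $\mu\in\mathbb R^p$ under squared error loss \citep{stein}. By strict convexity, any estimator with risk at most $p$ for all $\mu$ then equals $X$ almost everywhere.

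\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose $|\J|\le2$, with $K$ arbitrary. If $\bsdelt$ is safe over additive tables, then $\bsdelt=\htaur$ for every assignment and Lebesgue-almost every vector of observed outcomes. Consequently, a safe estimator that improves on $\htaur$ on a set of additive tables of positive Lebesgue measure exists if and only if $|\J|\ge3$.
\end{theorem}

\begin{proof}
Rescale so that $d_k=1$, and put $g=\htaur-\bsdelt$. Call a stratum \emph{small} if it has two or four units. A stratum of four has three assignments up to reversal, and they are mutually orthogonal. The two that were not used form a basis of the residual space. Define the \emph{rank} of its data to be the number of nonzero coordinates of $r$ in this basis. A stratum of two has rank zero.

Let $z$ be any data for the small strata. We prove, by strong induction on the total rank of $z$, that $g(z,\cdot)=0$ for almost all data in the strata of $\J$.

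Complete $z$ to an additive table by setting $\tau_k=\hat\tau_{rk}(z)$ in each small stratum. In a stratum of two, the error $e_k$ is then zero under both assignments. In a stratum of four, the three contrasts $\langle w,y\rangle/2$ are $0$, $b_1$ and $b_2$, where $b_1$ and $b_2$ are proportional to the coordinates of $r$. Under any assignment, $e_k$ is one of these three up to sign, and the other two give the new residual coordinates. So either $e_k=0$ and the rank is unchanged, or $e_k\ne0$ and the rank falls. Let $\mathcal A$ be the set of assignments of the small strata under which all their errors vanish. It contains the assignment in $z$. Every assignment outside $\mathcal A$ yields data of smaller total rank.

In each stratum of $\J$, fix $\tau_k$ and draw the $Y_i(0)$ independently from $\mathcal N(-\tau_k/2,\,n_k/4)$. Then $X=(\hat\tau_{rk})_{k\in\J}$ is $\mathcal N(\bstau_\J,I)$. The rest of the data in these strata, namely the assignments, grand means and residuals, is independent of $X$ and has a law free of $\bstau_\J$.

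Average the inequality $R(\bsdelt)\le R(\htaur)$ over these draws. By induction, assignments outside $\mathcal A$ contribute equally to both sides. Let $E'$ denote expectation conditional on $\mathcal A$, and let $\bar g=E'(g_\J\mid X)$, which does not depend on $\bstau_\J$. What remains is
\[ E'\|X-\bar g-\bstau_\J\|^2+E'\|g_\J-\bar g\|^2+E'\|g_{\J^c}\|^2\le|\J|\qquad\text{for all }\bstau_\J . \]
Stein's theorem gives $\bar g=0$ almost everywhere; this step is vacuous if $\J$ is empty. The first term then equals $|\J|$, so the other two vanish. Hence $g(z,\cdot)=0$ almost everywhere, which completes the induction.

Fubini's theorem gives the first assertion. For each assignment, the map from additive tables to observed outcomes is linear and onto, so the two risks agree at almost every table. Theorem \ref{thm:main} supplies the converse.
\end{proof}

\subsection{Practical Considerations}

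Only the strata used by $\bskap$ need to be balanced or additive, since the other components of $\htaur$ are not altered. The estimator requires unit-level experimental data, but from the observational study it needs only $\htauo$. We have not optimized the constants, and the value of $c$ produced by the proof is very small. Theorem \ref{thm:main} establishes the existence and order of an exact guarantee. We do not claim that $\bskap$ is numerically competitive with normal-theory estimators on well-behaved data.

\section{Sensitivity Analysis}\label{sec:sens}

Additivity is unlikely to hold exactly. When it fails, Neyman's variance estimate is conservative, and \citet{rosenman} suggest recomputing their estimators under several assumed degrees of heterogeneity. One may ask whether a single estimator could be safe for all sufficiently small departures. For $\eta>0$, call a table \emph{$\eta$-additive} if
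\[ |Y_i(1)-Y_i(0)-\tau_k|\le\eta\qquad\text{for every unit $i$ of every stratum $k$.} \]

\begin{theorem}[Heterogeneous Effects]\label{thm:het}
For every $\eta>0$, every $K$ and all stratum sizes, the only estimator that is safe over $\eta$-additive tables is $\htaur$.
\end{theorem}

\begin{proof}
Let $\bsdelt$ be safe. As in Section \ref{sec:nec}, we may assume that it does not involve $\htauo$. Fix any data, and put $\rho=\min_k\eta^2(n_k+1)^{-2(n_k+1)}$.

Consider a stratum of size $n=2m$ with residuals $r_i$. The $n+1$ intervals $(t,(n+1)t]$ with $t=\eta(n+1)^{-j}$, $j=1,\dots,n+1$, are disjoint. Choose one that contains no $|r_i|$. Call unit $i$ \emph{inner} if $|r_i|\le t$, and \emph{outer} if $|r_i|>(n+1)t$. Residuals sum to zero in each arm, so an arm that contains an outer unit contains outer residuals of both signs.

Define $r_i'=-r_i$ for inner units. For outer units, obtain $r_i'$ by moving $r_i$ a distance $t$ toward zero. In an arm with no outer unit, the $r_i'$ sum to zero. In any other arm their sum is at most $nt$ in absolute value, and we cancel it by moving one outer value of the appropriate sign further toward zero. No outer value moves more than $(n+1)t$, so none crosses zero. We now have
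\[ \sum_{i\in\text{arm}}r_i'=0,\qquad |r_i-r_i'|\le\eta,\qquad (r_i')^2\le r_i^2-\rho\ \text{ for outer units.} \]

Complete the table by letting the missing outcome of unit $i$ be the observed mean of the opposite arm plus $r_i'$. The unit-level effects are $\hat\tau_{rk}\pm(r_i-r_i')$, with the sign determined by the arm. The table is therefore $\eta$-additive, and each $\tau_k$ equals the observed $\hat\tau_{rk}$.

Now rerandomize this table. Each unit shows the original mean of the arm it now occupies, plus $r_i$ if it has stayed or $r_i'$ if it has switched. There are two cases.
\begin{itemize}
\item No outer unit switches, in any stratum. A unit that switches changes both the sign of its residual and its sign in the difference in means. So $\htaur=\bstau$, and $\htaur$ has zero loss.
\item Some outer unit switches. Centering at the new arm means can only reduce a sum of squares. So the residual sum of squares $Q$, totaled over strata, falls by at least $\rho$.
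\end{itemize}
We apply strong induction on $\lfloor Q/\rho\rfloor$. In the second case $\bsdelt=\htaur$ by the induction hypothesis. Safety then forces $\bsdelt$ to have zero loss in the first case, which includes the original data. Hence $\bsdelt=\htaur$ at those data.
\end{proof}

The conclusion holds at all data, including data whose spread is enormous compared with $\eta$. Safety therefore cannot be recovered by shrinking only when the permitted heterogeneity looks negligible.

\section{Conclusion}\label{sec:conc}

Balanced randomization with additive effects produces a Stein effect without any model for the outcomes. It does so precisely when three strata contain at least six units each, and the guaranteed gain then has the same form as under normal theory. The threshold of six arises from what happens to an assignment that separates two clusters. Trading one pair of units retains a fraction $1-4/n$ of its error, and this fraction must be positive for the neighboring assignments to repay the loss. Additivity cannot be relaxed by any fixed tolerance.

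Several questions remain. Our construction uses the symmetry between an assignment and its reverse, so it does not cover strata with unequal arms. Theorem \ref{thm:het} bounds heterogeneity in the units of the outcome, and we do not know what happens if it is instead bounded by a small multiple of the outcome's standard deviation. It would also be useful to know whether, in large strata, a safe estimator can approach the full normal-theory gain.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}

Generate the assignment by matching the units uniformly at random and tossing a fair coin within each pair. Given the matching, $e$ is a sum of independent terms $\pm(y_i-y_j)/m$. Its conditional variance is at most
\[ \frac{2}{m^2}\sum_i(y_i-\bar y)^2=\frac{n-1}{m}\,\sigma^2\le2\sigma^2 . \]
Even moments of a sum of this kind are at most those of a centered normal variable with the same variance. Hence $Ee^4\le12\sigma^4$ and $Ee^8\le C\sigma^8$.

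Suppose $n\ge48$. The event $e^2>24\sigma^2$ contributes at most $Ee^4/(24\sigma^2)\le\sigma^2/2$ to $Ee^2$. Off this event, $|e|\le7\sigma$, and (\ref{eq:anova}) gives $s^2\ge\sigma^2(n-25)/(n-2)\ge\sigma^2/2$.

Suppose $6\le n<48$. Then $|e|\le7\sigma$ always. By (\ref{eq:anova}), the sine of the angle between $y-\bar y\one$ and the line through $w$ is at most $s/\sigma$. There are only finitely many such lines over these values of $n$. So for a small universal $c_0\le1/2$, at most one assignment and its reverse have $s<c_0\sigma$. They contribute at most $2(n-1)\sigma^2/\binom nm\le\sigma^2/2$ to $Ee^2$.

In both cases $\sigma^2/2\le E(e^21_G)\le49\sigma^2P(G)$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We will use twice the inequality
\begin{equation}\label{eq:shift}
\frac{(\theta+b)^2+v^2}{v^4}\ \ge\ \frac{\ell^2}{32\,(1+b^2/\sigma^2)}\qquad(b\in\mathbb R,\ 0<v\le2\sigma).
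\end{equation}
It holds because the left side is at least $\{(\theta+b)^2+\sigma^2\}/(16\sigma^4)$, while
\[ \theta^2+\sigma^2\le2\{(\theta+b)^2+\sigma^2\}(1+b^2/\sigma^2). \]

\paragraph{Part (i).}
Taking $b=e$ and $v=s$ in (\ref{eq:shift}) gives
\[ h_L\le Cp_L(1+e^2/\sigma^2)^{3/2},\qquad \hat\ell^{-2}\le C\ell^{-2}(1+e^2/\sigma^2). \]
Both are trivial when $s=0$. The upper bounds now follow from Lemma \ref{lem:mom}. On $G$ we have $\hat\ell\le C\ell$, so $Eh_L\ge c\,p_LP(G)$.

\paragraph{Part (ii).}
By Lemma \ref{lem:pair}, $m^{-2}\sum|\omega_{ij}|\le2$, so $|q_{L,M}|\le4$. If $Ms<1$, the sum in (\ref{eq:q}) is empty. Suppose $Ms\ge1$. If $|x|\le3Ms^2$, then $\hat\ell^2\le10M^2$ and there is nothing more to prove.

Otherwise $|x|>3s$. Since $|u_{ij}|\le\sqrt2\,s\le|x|/2$, each $x_{ij}$ has the sign of $x$ and at least half its size. Also $1-|\gamma(z)|\le z^{-2}$ and $v_{ij}\le s$. So each difference in braces in (\ref{eq:q}) is at most $5M^2s^4/x^2\le10M^2/\hat\ell^2$ in absolute value.

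\paragraph{Part (iii).}
Write $q_{L,M}=q_1-q_2$, where
\[ q_1=\alpha\,\gamma\Bigl(\frac{x}{Ls^2}\Bigr),\qquad \alpha=\frac1{m^2}\sum_{Mv_{ij}\ge1}\omega_{ij},\qquad q_2=\frac1{m^2}\sum_{Mv_{ij}\ge1}\omega_{ij}\,\gamma\Bigl(\frac{x_{ij}}{Mv_{ij}^2}\Bigr), \]
and $q_1=0$ when $s=0$. We show that $E(eq_1)\ge c\,p_L-Cp_M$ and that $E(eq_2)\le Cp_M$. Note that $\gamma'(z)=(1+z^2)^{-3/2}$.

\medskip\noindent\emph{The term $q_1$.}
An influential pair has the smallest $v_{ij}$, so it enters the sum only if every pair does. Since $m^2-5>0$, it follows that $\alpha\ge0$. If $Ms\ge2$, every ordinary pair enters, and $\alpha\ge(m^2-5)/m^2\ge4/9$. Reversal preserves $\alpha$ and $s$, so
\[ E(eq_1)=\frac12E\left[\alpha\,e\left\{\gamma\Bigl(\frac{\theta+e}{Ls^2}\Bigr)-\gamma\Bigl(\frac{\theta-e}{Ls^2}\Bigr)\right\}\right], \]
and the integrand is nonnegative. On $G$, for $|z-\theta|\le|e|$,
\[ \frac{d}{dz}\gamma\Bigl(\frac z{Ls^2}\Bigr)=\frac{L^2s^4}{(L^2s^4+z^2)^{3/2}}\ge\frac{c\,L^2\sigma^4}{(L^2\sigma^4+\theta^2+\sigma^2)^{3/2}}=\frac{c\,p_L}{\sigma^2}. \]
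If $M\sigma\ge2/c_0$, then $\alpha\ge4/9$ on $G$, and Lemma \ref{lem:mom} gives $E(eq_1)\ge c\,p_L$. If not, then $\ell\ge1/\sigma>c_0M/2$, so $p_L\le M^2/\ell^3\le Cp_M$. In this case the required bound follows from $E(eq_1)\ge0$.

\medskip\noindent\emph{The term $q_2$.}
Draw the assignment, and then draw a treated unit $i$ and a control unit $j$ uniformly. Write $u,v,\omega$ for $u_{ij},v_{ij},\omega_{ij}$, and let $f=x_{ij}-\theta$ be the error after deleting the pair. Then
\[ e=f+u,\qquad u=(y_i-y_j-f)/m . \]
The pair is ordinary exactly when $|u|\le\sqrt6\,v$.

Use primes for the values obtained after $i$ and $j$ trade arms. The trade preserves the joint law of the assignment and the pair. It also preserves $f$ and, by Lemma \ref{lem:pair}, $v$. Moreover,
\begin{equation}\label{eq:trade}
u+u'=-2f/m .
\end{equation}
Put $\Omega=(\omega e+\omega'e')/2$. Reversal commutes with the trade and sends $(f,\Omega,v)$ to $(-f,-\Omega,v)$. Averaging over both operations gives
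\begin{equation}\label{eq:q2}
E(eq_2)=E\bigl[1\{Mv\ge1\}\,\Omega f\,D\bigr],
\end{equation}
where $D>0$ is the mean of $\frac{d}{dz}\gamma(z/(Mv^2))$ over $|z-\theta|\le|f|$. The integrand is taken to be zero if $f=0$.

We claim that, whenever $v>0$,
\begin{equation}\label{eq:claim}
\Omega f\le Cv^2(1+f^2/\sigma^2)^2 .
\end{equation}
By reversal we may take $f>0$. There are three cases.
\begin{itemize}
\item The pair is influential both before and after the trade. By (\ref{eq:trade}), $\Omega=-4(1-1/m)f<0$.

\item The pair is ordinary in exactly one of the two assignments, say the unprimed one. By (\ref{eq:trade}), $e'=(1-2/m)f-u$. Since $m\ge3$,
\[ 2\Omega=f+u-4\{(1-2/m)f-u\}\le-f/3+5\sqrt6\,v . \]
Multiplying by $f$ and maximizing over $f$ gives $\Omega f\le Cv^2$.

\item The pair is ordinary in both. Then $\Omega=(1-1/m)f\le f$, and (\ref{eq:trade}) gives $f\le\sqrt6\,mv$. We also have $s\le2v$ and $|e|\le f+\sqrt6\,v$, so (\ref{eq:anova}) yields
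\[ \sigma^2\le C(v^2+f^2/m)\le C(v^2+vf). \]
With $\zeta=f/v$, this reads $\zeta^2\le C(f^2/\sigma^2)(1+\zeta)$. Hence $\zeta\le C(1+f^2/\sigma^2)$, and $\Omega f\le v^2\zeta^2$ gives the claim.
\end{itemize}

It remains to bound $D$. When $Mv\ge1$,
\[ v^2\,\frac{d}{dz}\gamma\Bigl(\frac z{Mv^2}\Bigr)=\frac1M\Bigl(1+\frac{z^2}{M^2v^4}\Bigr)^{-3/2}\le\frac CM\Bigl(1+\frac{z^2+v^2}{M^2v^4}\Bigr)^{-3/2}. \]
Since $v\le s\le2\sigma$, inequality (\ref{eq:shift}) with $b=z-\theta$ gives $v^2D\le Cp_M(1+f^2/\sigma^2)^{3/2}$. Combining this with (\ref{eq:q2}) and (\ref{eq:claim}),
\[ E(eq_2)\le Cp_M\,E(1+f^2/\sigma^2)^{7/2}. \]
Finally, $|f|\le|e|+\sqrt2\,s\le|e|+2\sigma$, so the last expectation is bounded by Lemma \ref{lem:mom}. \qed

\end{document}
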